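# Quadratic Growth versus Weak Convexity: Sharp Hölder Exponents for a Parametric Generalized Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a generalized variational inequality in a separable Hilbert space, with finitely many parameters and bounded convex feasible sets. The data are Lipschitz and satisfy a second-order condition in the parameter, which holds for smooth data with a Slater point. Suppose that the operator has an $m$-weakly convex potential which grows quadratically, with uniform modulus $\gamma$, away from its possibly nonunique minimizers, and put $r=m/\gamma$. If $r<1$, then at almost every parameter the solution mapping is Hölder continuous in the Hausdorff metric with every exponent below an explicit number $\beta(r)>1/2$. For unique solutions this number improves to $s(r)=1-\log_4(1+r)$. Both numbers are optimal among dimension-free exponents. If $r>1$, every bounded, closed-valued, $1/2$-Hölder mapping on a cube is a projection of the minimizer mapping of such a problem. For nonpotential operators represented by a monotone bifunction with the same properties and $r<1$, we obtain the exponents below $s(r)$ for a selection along each interior segment.

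## 1. Introduction

Optimization problems, games, and equilibrium models lead to variational inequalities whose data depend on parameters. A basic task of stability analysis is to determine how fast the solutions move when the parameters do.

When the feasible set moves, the general answer is Hölder continuity with exponent $1/2$. Building on the projection method of Dafermos [1], Yen [2] obtained this exponent for strongly monotone operators and pseudo-Lipschitz feasible sets. An example of Robinson [3] shows that Lipschitz continuity can fail even for smooth constraints with a Slater point. Mordukhovich and Nghia [4] characterized Hölderian full stability, again with exponent $1/2$. Nonunique solutions were considered by Ait Mansour and Aussel [5] and by Wang and Li [6], who extended Yen's estimate to the Hausdorff metric for operators composed of strongly monotone selections. In optimization, strong monotonicity can be replaced by quadratic growth, which also allows nonisolated solutions and gives the same exponent; see [7–9].

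These estimates describe the worst parameter. Much less is known about a typical one. Ross and Witt Nyström [10] proved, in finite dimensions, that the minimizer is differentiable almost everywhere if the objective remains jointly convex, up to a quadratic term in the parameter, after a positive multiple of $\|x\|^2$ is subtracted. This hypothesis forces uniqueness and is much stronger than quadratic growth.

Motivated by [6], we ask for the true Hölder exponent of nonunique solutions without strong monotonicity. We assume more than [6] about the motion of the feasible set, namely a second-order condition, and we assume uniform quadratic growth. The precise assumptions are (H₁)–(H₃) in Section 3. The answer depends on the ratio $r=m/\gamma$ of the weak convexity modulus to the growth modulus. For $0\le r<1$ put

$$
\varphi(\varepsilon):=\varepsilon+\sqrt{r\varepsilon(1-\varepsilon)},\qquad
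\beta(r):=\sup_{0<\varepsilon<1}\frac{\log\varphi(\varepsilon)}{\log\varepsilon},\qquad
s(r):=1-\log_4(1+r). \tag{1}
$$

Under these assumptions we prove the following.

(i) If $r<1$ and the operator has a potential, then at almost every parameter the solution mapping is Hölder continuous with every exponent below $\beta(r)$. If the mapping is single valued, $\beta(r)$ may be replaced by $s(r)$ (Theorem 10).

(ii) If $r<1$, with or without a potential, the solution sets are contractible. Along each interior segment there is a continuous selection which has every exponent below $s(r)$ almost everywhere (Theorem 11).

(iii) Neither number can be increased when the dimension is unrestricted, even for a fixed affine operator and a feasible mapping with convex graph (Theorem 13).

(iv) If $r>1$, every bounded, closed-valued, $1/2$-Hölder mapping on a cube is a projection of a minimizer mapping (Theorem 14). In particular, continuous selections may fail to exist.

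We have $1/2<\beta(r)<s(r)<1$ for $0<r<1$; for instance, $\beta(1/4)\approx0.62$ and $s(1/4)\approx0.84$. Thus nonuniqueness strictly lowers the optimal exponent. We know of no earlier result giving these exponents or the transition at $r=1$.

Section 2 collects definitions and auxiliary lemmas. Section 3 states the assumptions, proves the continuity results, and constructs the examples which show that they are sharp.

## 2. Preliminaries

Let $E$ be a separable real Hilbert space, $X\subset E$ an open ball, and $\Lambda\subset\mathbb R^n$ a compact convex set with nonempty interior. We write $d(x,A)$ for the distance to a set, $H$ for the Hausdorff metric, and $B(x,\tau)$ for a closed ball. Let $K:\Lambda\rightrightarrows X$ have nonempty convex values which are closed in $E$, and let $T:X\times\Lambda\rightrightarrows E$. The problem is to find $x\in K(\lambda)$ and $z\in T(x,\lambda)$ such that

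$$
\langle z,y-x\rangle\ge0,\qquad\forall y\in K(\lambda). \tag{2}
$$

All random variables below take finitely many values, and $\operatorname{Var}Y:=\mathbb E\|Y-\mathbb EY\|^2$.

**Definition 1.** A mapping $S:\Lambda\rightrightarrows E$ is *$b$-Hölder at* $\bar\lambda$ if $H(S(\lambda),S(\bar\lambda))=O(|\lambda-\bar\lambda|^b)$ as $\lambda\to\bar\lambda$. A set $A\subset E$ is *$\alpha$-paraconvex* if $d(y,A)\le\alpha\tau$ whenever $y$ is a convex combination of points of $A$ lying in one open ball of radius $\tau$.

**Lemma 2** (Michael [11]). *Let $\alpha<1$. A lower semicontinuous mapping from a metric space to the nonempty closed $\alpha$-paraconvex subsets of $E$ has a continuous selection.*

The moment inequality behind the next lemma is of the type studied by Cox and Kemperman [12].

**Lemma 3.** *Let $1/2\le b<1$ and $0\le\eta<1$. Let $u$ map a set $I\subset\mathbb R$ into a Hilbert space, with*

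$$
(1-\eta)|t-t'|^{2b}\le\|u(t)-u(t')\|^2\le|t-t'|^{2b}. \tag{3}
$$

*Let $Z$ take values in $I$, let $t:=\mathbb EZ\in I$, and put $\mu:=\mathbb E|Z-t|^{2b}$. Then*

$$
\operatorname{Var}u(Z)\ge(1-\eta)4^{b-1}\mu,\qquad
\|\mathbb Eu(Z)-u(t)\|^2\le\mu-\operatorname{Var}u(Z). \tag{4}
$$

*Proof.* The function $g(z):=\operatorname{sgn}(z-t)|z-t|^{2b-1}$ satisfies $|g(z)-g(z')|\le4^{1-b}|z-z'|^{2b-1}$. For an independent copy $Z'$ of $Z$, this gives

$$
2\mu=\mathbb E\,(Z-Z')(g(Z)-g(Z'))\le4^{1-b}\,\mathbb E|Z-Z'|^{2b}.
$$

The first inequality follows because $2\operatorname{Var}u(Z)=\mathbb E\|u(Z)-u(Z')\|^2$. The second follows from $\mathbb E\|u(Z)-u(t)\|^2=\|\mathbb Eu(Z)-u(t)\|^2+\operatorname{Var}u(Z)$. □

Curves satisfying (3) are the quasi-helices of Kahane [13] and Talagrand [14]. We include a construction.

**Lemma 4.** *For $b,\eta\in(0,1)$ there is a map $u$ from $\mathbb R$ into a finite-dimensional Euclidean space which satisfies (3).*

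*Proof.* Let $e_0,\dots,e_{N-1}$ be the standard basis of $\mathbb C^N$, let $\delta>0$, and put

$$
u(t):=\sum_{k\in\mathbb Z}e^{-kb\delta}\big(\exp(ie^{k\delta}t)-1\big)e_{k\bmod N}.
$$

If $h=|t-t'|>0$, the $k$th term of $u(t)-u(t')$ has norm $h^bg(k\delta+\log h)$, where $g(y):=2e^{-by}|\sin(e^y/2)|$. The function $g$ is continuous and decays exponentially at $\pm\infty$. Hence $\delta\sum_kg(k\delta+y)^2\to\int g^2$ as $\delta\to0$, uniformly in $y$.

Fix a small $\delta$. The $N$ consecutive terms with indices nearest to $-(\log h)/\delta$ are mutually orthogonal. The sum of the norms of the other terms, divided by $h^b$, tends to zero uniformly in $h$ as $N\to\infty$. For large $N$, a multiple of $u$ therefore satisfies (3). □

Clearly $\beta(0)=s(0)=1$. For positive $r$ we need the following facts.

**Lemma 5.** *Let $0<r<1$. Then $1/2<\beta(r)<s(r)<1$. If $\beta(r)<b<1$, there is $a\in(0,\sqrt r)$ such that every random variable $Y\ge0$ satisfies*

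$$
(\mathbb EY^{1/b})^b\le\mathbb EY+a\sqrt{\operatorname{Var}Y}. \tag{5}
$$

*Proof.* For small $\varepsilon$ we have $\varphi(\varepsilon)<\sqrt\varepsilon$, so $\beta(r)>1/2$. The quotient in (1) tends to $1/2$ at $0$ and to $-\infty$ at $1$, so its supremum is attained.

Write $s=s(r)\in(1/2,1)$. A nondegenerate triangle with sides $\varepsilon^s$, $(1-\varepsilon)^s$, $1$ defines a map $u$ on $\{0,\varepsilon,1\}$ satisfying (3) with exponent $s$ and $\eta=0$. Let $Z\in\{0,1\}$ have mean $\varepsilon$. By (4),

$$
\|\mathbb Eu(Z)-u(\varepsilon)\|^2\le(4^{1-s}-1)\operatorname{Var}u(Z)=r\varepsilon(1-\varepsilon).
$$

The strict triangle inequality gives $\varepsilon^s<\varphi(\varepsilon)$. Hence $\beta(r)<s$.

If $\beta(r)<b<1$, the function $(\varepsilon^b-\varepsilon)/\sqrt{\varepsilon(1-\varepsilon)}$ is less than $\sqrt r$ on $(0,1)$ and tends to zero at both ends. Let $a<\sqrt r$ be its maximum. To prove (5) for $Y\not\equiv0$, rescale so that $\mathbb EY=\mathbb EY^2=:\varepsilon\le1$. Hölder's inequality gives $\mathbb EY^{1/b}\le\varepsilon$, while $\operatorname{Var}Y=\varepsilon(1-\varepsilon)$. This proves (5). □

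## 3. Main Results

For points $p_i=(x_i,\lambda_i)\in X\times\Lambda$, $i=0,1$, and $\varepsilon\in[0,1]$, we write

$$
p_\varepsilon=(x_\varepsilon,\lambda_\varepsilon):=(1-\varepsilon)p_0+\varepsilon p_1,\qquad h:=|\lambda_0-\lambda_1|,\qquad D:=\|x_0-x_1\|.
$$

We use the following assumptions, with constants $k,l,\gamma>0$ and $m\ge0$.

**(H₁)** Whenever $x_i\in K(\lambda_i)$,

$$
H(K(\lambda_0),K(\lambda_1))\le kh,\qquad d(x_\varepsilon,K(\lambda_\varepsilon))\le kh(h+D). \tag{6}
$$

**(H₂)** There is a real function $\Psi$ on $(X\times\Lambda)^2$, $l$-Lipschitz in its second argument, such that

$$
\Psi(p,p)=0,\qquad\Psi(p,p')+\Psi(p',p)\le0, \tag{7}
$$

$$
\Psi(p,p_\varepsilon)\le(1-\varepsilon)\Psi(p,p_0)+\varepsilon\Psi(p,p_1)+\frac m2\varepsilon(1-\varepsilon)D^2+lh(h+D). \tag{8}
$$

Put $\Psi_\lambda(x,y):=\Psi((x,\lambda),(y,\lambda))$. By (8), the function $y\mapsto\Psi_\lambda(x,y)+\frac m2\|y-x\|^2$ is convex. We require its subdifferential at $x$ to be $T(x,\lambda)$.

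**(H₃)** For each $\lambda\in\Lambda$, the set

$$
S(\lambda):=\{x\in K(\lambda):\Psi_\lambda(x,y)\ge0,\ \forall y\in K(\lambda)\} \tag{9}
$$

is nonempty and closed, and

$$
\Psi_\lambda(x,y)\ge\frac\gamma2d(y,S(\lambda))^2,\qquad\forall x\in S(\lambda),\ y\in K(\lambda). \tag{10}
$$

We put $r:=m/\gamma$. Lemma 7 will show that $S(\lambda)$ is exactly the solution set of (2) when $r<1$. The letter $C$ denotes constants which may change from line to line.

*Remark 6.* (1) We say that $T$ has a *potential* $f$ if $\Psi(p,p')=f(p')-f(p)$. Then $S(\lambda)$ is the set of minimizers of $f(\cdot,\lambda)$ on $K(\lambda)$, and (10) is the usual quadratic growth condition. Assumption (H₂) holds if $f$ and $\nabla_\lambda f$ are Lipschitz and $f(\cdot,\lambda)+\frac m2\|\cdot\|^2$ is convex. To check (8), use this convexity at $\lambda_\varepsilon$ and expand $f(x_i,\lambda_\varepsilon)$ around $\lambda_i$.

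(2) Let $K(\lambda)=\{x\in X_0:g_i(x,\lambda)\le0,\ i\in I\}$, where $X_0\subset X$ is closed and convex and $I$ is arbitrary. Suppose that the $g_i$ are convex in $x$, that $g_i$ and $\nabla_\lambda g_i$ are uniformly Lipschitz, and that $\sup_{i,\lambda}g_i(\hat x,\lambda)<0$ for some $\hat x\in X_0$. Moving toward $\hat x$ gives $d(y,K(\lambda))\le C\sup_ig_i(y,\lambda)^+$ on $X_0$. The same expansion then gives (H₁).

(3) A potential is not required. Let $T$ be bounded, with nonempty closed convex values, and suppose that $\langle z-z',x-x'\rangle\ge-m\|x-x'\|^2-c|\lambda-\lambda'|^2$ on its graph. Then (H₂) holds with

$$
\Psi(p,p'):=\max_{z\in T(x,\lambda)}\langle z,x'-x\rangle-\frac m2\|x'-x\|^2-\frac c2|\lambda'-\lambda|^2.
$$

Here growth can come from the curvature of the feasible set. If, for each $\lambda$, some solution satisfies $\langle z,y-x\rangle\ge\frac\kappa2\|y-x\|^2$ on $K(\lambda)$ with a fixed $\kappa>m$, then (H₃) holds with $\gamma=\kappa-m$.

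For potentials, parts (a) and (b) of the next lemma are known; see [15] and [7–9], respectively. Part (c) is the basis of our results.

**Lemma 7.** *Suppose that (H₁)–(H₃) hold.*

*(a) Every point of $S(\lambda)$ solves (2). If $r<1$, there are no other solutions.*

*(b) For $p_0,p_1$ with $x_i\in S(\lambda_i)$,*

$$
|\Psi(p_0,p_1)|\le Ch,\qquad H(S(\lambda_0),S(\lambda_1))\le Ch^{1/2}. \tag{11}
$$

*(c) For such $p_0,p_1$ and any $p=(x,\lambda_\varepsilon)$ with $x\in S(\lambda_\varepsilon)$,*

$$
d(x_\varepsilon,S(\lambda_\varepsilon))^2\le r\varepsilon(1-\varepsilon)D^2+\frac2\gamma\big[(1-\varepsilon)\Psi(p,p_0)+\varepsilon\Psi(p,p_1)\big]+Ch(h+D). \tag{12}
$$

*Proof.* (a) By the optimality condition for a continuous convex function, $y\in K(\lambda)$ solves (2) if and only if $\Psi_\lambda(y,x)\ge-\frac m2\|x-y\|^2$ for all $x\in K(\lambda)$. This holds for $y\in S(\lambda)$. Conversely, if it holds, then (7) and (10) give $\gamma\,d(y,S(\lambda))^2\le m\|x-y\|^2$ for every $x\in S(\lambda)$. If $r<1$, this forces $y\in S(\lambda)$.

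(b) Project $y\in X$ onto $K(\lambda)$ and apply (10). Since both sides of (10) are Lipschitz in $y$ on $X$,

$$
\frac\gamma2d(y,S(\lambda))^2\le\Psi_\lambda(x,y)+C\,d(y,K(\lambda)),\qquad\forall x\in S(\lambda). \tag{13}
$$

In particular, $\frac\gamma2d(x_1,S(\lambda_0))^2\le\Psi(p_0,p_1)+Ch$. Thus $\Psi(p_0,p_1)\ge-Ch$. By symmetry and (7), also $\Psi(p_0,p_1)\le Ch$. Both estimates in (11) follow.

(c) Apply (13) with $(y,\lambda)=p_\varepsilon$, and use (6) and (8). □

We now construct selections by repeated insertion of midpoints. On a single grid, the terms involving $\Psi$ in (12) are too large to be estimated separately. They cancel when two interlaced grids are treated together, so we average over the position of the grid.

Fix an integer $j_0\ge0$ and a length $L>0$, and put $h_j:=2^{-j}L$. Identify a segment of $\Lambda$ of length $L+h_{j_0}$ with $[0,L+h_{j_0}]$. For $\omega\in[0,h_{j_0})$ let

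$$
G_j(\omega):=\{\omega+ih_j:0\le i\le2^j\}.
$$

By (11) and the Castaing representation theorem, there are Borel selections $c_1,c_2,\dots$ of $S$ whose values are dense in each $S(t)$. Define $x^\omega:=c_1$ on $G_0(\omega)$. If $t\in G_{j+1}(\omega)\setminus G_j(\omega)$, let $y$ be the average of the two points $x^\omega(t\pm h_{j+1})$. Define $x^\omega(t):=c_i(t)$, where $i$ is the least index such that

$$
\|c_i(t)-y\|^2\le d(y,S(t))^2+h_j^2.
$$

Let $\mathcal E_j(\omega)$ be the sum of the squared increments of $x^\omega$ between consecutive points of $G_j(\omega)$. This is a bounded Borel function of $\omega$. Denote its mean by $\overline{\mathcal E}_j$.

**Proposition 8.** *Suppose that (H₁)–(H₃) hold with $r<1$, and let $1/2<\sigma<s(r)$. Then*

$$
\overline{\mathcal E}_j\le C\,2^{j(1-2\sigma)},\qquad j\ge0, \tag{14}
$$

*where $C$ may depend on $\sigma$ and $j_0$ but not on the segment.*

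*Proof.* Put $q:=2^{1-2\sigma}$, so that $q>(1+r)/2$ by (1). Let $j\ge j_0$. Define a measure-preserving involution $\omega\mapsto\omega'$ by exchanging the two halves of each interval $[ih_j,(i+1)h_j)$. Then $\omega'=\omega\pm h_{j+1}$, and the midpoint $t$ of each cell of $G_j(\omega)$ belongs to $G_j(\omega')$.

Write $p^\omega(t):=(x^\omega(t),t)$. If the increment over a cell has norm $D$, then by the parallelogram law the two new squared increments have sum $D^2/2+2\|x^\omega(t)-y\|^2$. Estimate the last term by (12), with $\varepsilon=1/2$ and $p=p^{\omega'}(t)$. By Young's inequality, the sum is at most

$$
qD^2+\frac2\gamma\sum_\pm\Psi\big(p^{\omega'}(t),p^\omega(t\pm h_{j+1})\big)+Ch_j^2.
$$

Add these bounds over all cells of $G_j(\omega)$ and of $G_j(\omega')$. Each pair of adjacent points of $G_j(\omega)\cup G_j(\omega')$, except the first and last pairs, contributes $\Psi(p,p')+\Psi(p',p)\le0$. The two exceptional pairs contribute at most $Ch_j$ by (11). Therefore

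$$
\mathcal E_{j+1}(\omega)+\mathcal E_{j+1}(\omega')\le q\big(\mathcal E_j(\omega)+\mathcal E_j(\omega')\big)+C2^{-j}. \tag{15}
$$

Averaging gives $\overline{\mathcal E}_{j+1}\le q\overline{\mathcal E}_j+C2^{-j}$. Since $q>1/2$ and $\mathcal E_j\le2^{j_0}(\operatorname{diam}X)^2$ for $j\le j_0$, we obtain (14). □

Let $g(\lambda,\zeta):=\inf\{\|x-x'\|:x\in S(\lambda),\ x'\in S(\lambda+\zeta)\}$. This function is continuous by (11).

**Corollary 9.** *Under the assumptions of Proposition 8, for every compact $U\subset\operatorname{int}\Lambda$ and all small $\zeta\in\mathbb R^n$,*

$$
\int_Ug(\lambda,\zeta)^2\,d\lambda\le C|\zeta|^{2\sigma}. \tag{16}
$$

*Proof.* Choose $L_*>0$ with $U+B(0,3L_*)\subset\Lambda$. Write $|\zeta|=2^{-j}L$ with $L_*/2<L\le L_*$ and $j\ge1$. Apply Proposition 8 with $j_0=0$ to a segment $[0,2L]$ in the direction $\zeta$. For $0\le i<2^{j-1}$, the point $\omega+ih_j$ runs over an interval containing $[L/2,L)$. Hence

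$$
2^{j-1}\int_{L/2}^Lg(t,\zeta)^2\,dt\le L\overline{\mathcal E}_j\le C2^{j(1-2\sigma)}.
$$

The intersection of $U$ with any line parallel to $\zeta$ is covered by a bounded number of such pieces $[L/2,L]$. Fubini's theorem gives (16). □

We can now prove the main continuity theorem.

**Theorem 10.** *Suppose that (H₁)–(H₃) hold with $r<1$ and that $T$ has a potential. Then, for almost every $\bar\lambda\in\Lambda$,*

*(a) the solution mapping $S$ is $b$-Hölder at $\bar\lambda$ for every $b<\beta(r)$;*

*(b) if $S$ is single valued on $\Lambda$, it is $b$-Hölder at $\bar\lambda$ for every $b<s(r)$.*

*Proof.* It suffices to treat one $b>1/2$ and then use a sequence of exponents. In both cases $b<s(r)$ by Lemma 5. Fix $\sigma\in(b,s(r))$.

Let $v(\lambda):=\min_{K(\lambda)}f(\cdot,\lambda)$, which is Lipschitz by (11). Inequality (12) becomes

$$
d(x_\varepsilon,S(\lambda_\varepsilon))^2\le r\varepsilon(1-\varepsilon)D^2+\frac2\gamma\big[(1-\varepsilon)v(\lambda_0)+\varepsilon v(\lambda_1)-v(\lambda_\varepsilon)\big]+Ch(h+D). \tag{17}
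$$

The bracket is unchanged if an affine function is subtracted from $v$.

*Step 1: approximation of $v$ in the mean.* Put $\Delta_\zeta^2v(\lambda):=v(\lambda+\zeta)-2v(\lambda)+v(\lambda-\zeta)$. Since the left side of (17) is nonnegative,

$$
\Delta_\zeta^2v(\lambda)\ge-C\big(g(\lambda-\zeta,2\zeta)^2+|\zeta|^2\big).
$$

For a smooth cutoff $\chi\ge0$ supported in $\operatorname{int}\Lambda$, we have $\int\chi\,\Delta_\zeta^2v=\int v\,\Delta_\zeta^2\chi=O(|\zeta|^2)$. Corollary 9 bounds the integral of the negative part. Consequently, $\int_U|\Delta_\zeta^2v|\le C|\zeta|^{2\sigma}$ for each compact $U\subset\operatorname{int}\Lambda$.

Let $\rho_\delta$ be a standard even mollifier and $v_\delta:=v*\rho_\delta$. Then

$$
v_\delta-v=\frac12\int\rho_\delta(\zeta)\Delta_\zeta^2v\,d\zeta,\qquad
\nabla^2v_\delta=\frac12\int\nabla^2\rho_\delta(\zeta)\Delta_\zeta^2v\,d\zeta.
$$

Thus the function $e_\delta:=|v-v_\delta|+\delta^2|\nabla^2v_\delta|$ has integral $O(\delta^{2\sigma})$ over each such $U$.

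Write $B_\delta:=B(\bar\lambda,\delta)$, and let $A_1(\delta)$ be the least mean of $|v-\ell|$ over $B_\delta$ among affine functions $\ell$. By the Poincaré inequality, applied twice, $A_1(\delta)$ is at most $C$ times the mean of $e_\delta$ over $B_\delta$. Hence $\int_UA_1(\delta)\,d\bar\lambda\le C\delta^{2\sigma}$. In case (b), write $S(\lambda)=\{x(\lambda)\}$ and let $P_2(\delta)$ be the mean of $\|x(\lambda)-x(\lambda')\|^2$ over $B_\delta\times B_\delta$. By (16), it satisfies the same integral bound.

Multiply these bounds by $\delta^{-2b}$ and sum over small dyadic $\delta$. The resulting series converge for almost every $\bar\lambda$. Comparing an arbitrary radius with the next larger dyadic one, we obtain at such a point

$$
A_1(\delta)\le C\delta^{2b},\qquad\text{and in case (b)}\qquad P_2(\delta)\le C\delta^{2b}, \tag{18}
$$

for $0<\delta\le\delta_0$. Fix this point, with $B_{3\delta_0}\subset\Lambda$. Constants may now depend on it.

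*Step 2: a recursion for the solutions.* Define

$$
A(\delta):=\inf_{\ell\text{ affine}}\ \sup_{B_\delta}|v-\ell|,
$$

$$
P(\delta):=\sup\{d(x,S(\lambda')):x\in S(\lambda),\ \lambda\in B_\delta,\ |\lambda'-\lambda|\le\delta\}.
$$

Then $H(S(\lambda),S(\bar\lambda))\le P(|\lambda-\bar\lambda|)$. For $0<\tau<\delta_0$ put

$$
M:=\sup_{\tau\le\delta\le\delta_0}\delta^{-b}P(\delta),\qquad
N:=\sup_{\tau\le\delta\le\delta_0}\delta^{-b}\sqrt{A(\delta)}.
$$

These numbers are finite. We shall bound them independently of $\tau$.

Let $3\delta\le\delta_0$, $0<\varepsilon<1$, $\lambda\in B_{2\delta}$, and $|\lambda'-\lambda|\le\varepsilon\delta$. The point $\lambda'':=\lambda+(\lambda'-\lambda)/\varepsilon$ lies within $\delta$ of $\lambda$, and $\lambda'=(1-\varepsilon)\lambda+\varepsilon\lambda''$. Apply (17) to $x\in S(\lambda)$ and almost nearest points of $S(\lambda'')$. The bracket is at most $2A(3\delta)$, and $\|x-x_\varepsilon\|=\varepsilon D$. Thus, for every $\eta>0$,

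$$
d(x,S(\lambda'))\le(\varphi(\varepsilon)+\eta)\,d(x,S(\lambda''))+C\sqrt{A(3\delta)}+C_\eta\delta. \tag{19}
$$

In case (a), the definition of $\beta(r)$ allows us to choose $\varepsilon,\eta$ with $\theta:=(\varphi(\varepsilon)+\eta)\varepsilon^{-b}<1$. Taking $\lambda\in B_{\varepsilon\delta}$ in (19) gives

$$
P(\varepsilon\delta)\le\theta\varepsilon^bP(\delta)+C\sqrt{A(3\delta)}+C\delta.
$$

In case (b), choose $\varepsilon,\eta$ so small that $\theta:=2^{1+b}(\varphi(\varepsilon)+\eta)<1$. For two points of $B_{2\delta}$, use (19) to compare the value of $x$ at each point with its mean over the ball of radius $\varepsilon\delta$ around that point. The two means differ by at most $C\sqrt{P_2(3\delta)}$. By (18),

$$
P(\delta)\le\theta2^{-b}P(2\delta)+C\sqrt{A(3\delta)}+C\delta^b.
$$

Radii comparable to $\delta_0$ contribute only a constant to $M$. In either case, therefore, $M\le\theta M+C(N+1)$, that is,

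$$
M\le C_1(N+1). \tag{20}
$$

*Step 3: a recursion for $v$ with a small coefficient.* Let $\ell$ attain $A_1(3\delta)$ and put $w:=v-\ell$. If $\ell'$ attains $A(3\delta)$, the mean of $|\ell-\ell'|$ over $B_{3\delta}$ is at most $2A(3\delta)$. By equivalence of norms on affine functions, $\sup_{B_{3\delta}}|w|\le CA(3\delta)$.

Let $0<\kappa<1$, and let $\lambda,\lambda'\in B_{2\delta}$ satisfy $|\lambda-\lambda'|\le\kappa\delta$. Define $\lambda''$ as above, with $\kappa$ in place of $\varepsilon$. Dropping the left side of (17), we obtain

$$
w(\lambda')-w(\lambda)\le\kappa\big(w(\lambda'')-w(\lambda)\big)+\frac m2\kappa P(2\delta)^2+C\delta(\delta+P(2\delta)).
$$

By symmetry and Young's inequality,

$$
|w(\lambda')-w(\lambda)|\le C\kappa\big(A(3\delta)+P(2\delta)^2\big)+C_\kappa\delta^2,
$$

where $C$ does not depend on $\kappa$. For $\lambda\in B_\delta$, average this over $\lambda'\in B(\lambda,\kappa\delta)$. The mean of $|w|$ over that ball is at most $(3/\kappa)^nA_1(3\delta)$. Hence, by (18),

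$$
A(\delta)\le C\kappa\big(A(3\delta)+P(2\delta)^2\big)+C_\kappa\delta^{2b},
$$

and so

$$
N^2\le C_2\kappa(N^2+M^2)+C_\kappa. \tag{21}
$$

None of these constants depends on $\tau$, and $C_1,C_2$ do not depend on $\kappa$. Insert (20) into (21) and choose $\kappa$ small. Then $N$ and $M$ are bounded independently of $\tau$. Thus $P(\delta)=O(\delta^b)$. □

The next theorem does not require a potential.

**Theorem 11.** *Suppose that (H₁)–(H₃) hold with $r<1$.*

*(a) Each solution set $S(\lambda)$ is contractible, and every solution lies on a continuous selection of $S$ defined on $\Lambda$.*

*(b) On each compact segment $J\subset\operatorname{int}\Lambda$, parametrized by length, $S$ has a continuous selection $x$ with the following property. For every $\sigma\in(1/2,s(r))$ there is a nondecreasing function $V:J\to\mathbb R$ such that*

$$
\|x(t')-x(t)\|^2\le(t'-t)^{2\sigma-1}\big(V(t')-V(t)\big),\qquad t<t'. \tag{22}
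$$

*In particular, $x$ is $\sigma$-Hölder at almost every point of $J$ and has finite $1/\sigma$-variation.*

*Proof.* (a) By (7) and (9), $\Psi_\lambda$ vanishes on $S(\lambda)\times S(\lambda)$. If $Y$ takes values in $S(\lambda)$, weak convexity and (10) give $d(\mathbb EY,S(\lambda))^2\le r\operatorname{Var}Y$. Thus $S(\lambda)$ is $\sqrt r$-paraconvex.

Replace one value of $S$ by a prescribed point of that value. The resulting mapping is lower semicontinuous by (11), and Lemma 2 gives the selection. Next apply Lemma 2 to the mapping on $E$ which equals $\{y\}$ at $y\in S(\lambda)$ and equals $S(\lambda)$ elsewhere. This gives a retraction of $E$ onto $S(\lambda)$, so $S(\lambda)$ is contractible.

(b) Extend $J$ slightly inside $\Lambda$, and choose $L,j_0$ in Proposition 8 so that $J\subset[h_{j_0},L]$. By (14), for almost every $\omega$,

$$
\sum_j2^{j(2\sigma-1)}\mathcal E_j(\omega)<\infty\qquad\text{for all }\sigma\in(1/2,s(r)).
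$$

Fix such an $\omega$. The rest is a dyadic form of the Besov–variation embedding [16]. For a cell $Q$ of any grid $G_j(\omega)$, let $D_Q$ be the norm of the increment of $x^\omega$ over $Q$. Put

$$
W(t):=\sum_{Q\subset[\omega,t]}|Q|^{1-2\sigma}D_Q^2<\infty.
$$

Among the maximal cells contained in $[t,t']$ there are at most two of each length. Summing over them and using the Cauchy–Schwarz inequality gives

$$
\|x^\omega(t')-x^\omega(t)\|^2\le C(t'-t)^{2\sigma-1}\big(W(t')-W(t)\big)
$$

for grid points $t<t'$. Hence $x^\omega$ extends to a continuous function $x$, which is a selection by (11). By continuity, the same summation applies to arbitrary $t<t'$. This proves (22) with $V=CW$.

The function $x$ is $\sigma$-Hölder wherever $V$ has a finite derivative. Finally, raise (22) to the power $1/(2\sigma)$ and sum over a partition. Hölder's inequality bounds the sum independently of the partition. □

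We turn to sharpness. From now on, $\Lambda=[0,1]^n$ and $\Omega:=[-1,2]^n$. We call a problem *elementary* if its potential is a polynomial of degree at most two, independent of $\lambda$, and $K$ has a convex graph. The following lemma is a converse to (17).

**Lemma 12.** *Let $F$ be a separable Hilbert space, and let $\Gamma:\Omega\rightrightarrows F$ have nonempty closed values and bounded range. Suppose that, for some $r_0,c\ge0$,*

$$
d(\mathbb EY,\Gamma(\mathbb EZ))^2\le r_0\operatorname{Var}Y+c\operatorname{Var}Z \tag{23}
$$

*for all random pairs with $Y\in\Gamma(Z)$. For every $\gamma\in(0,1)$ there is an elementary problem in $E=F\times\mathbb R$ which satisfies (H₁)–(H₃) with this $\gamma$ and with $m=r_0$. The projection onto $F$ maps $S(\lambda)$ bijectively onto $\Gamma(\lambda)$ for each $\lambda\in\Lambda$.*

*Proof.* For $R\ge1$ put

$$
f(x,w):=Rw-\frac{r_0}2\|x\|^2,\qquad
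\widehat\Gamma(\lambda):=\Big\{\Big(x,\frac{r_0\|x\|^2+c|\lambda|^2}{2R}\Big):x\in\Gamma(\lambda)\Big\}.
$$

Take the convex hull of the graph of $\widehat\Gamma$ over $\Omega$, and let $K(\lambda)$ be the closure of its section at $\lambda$. Then $K$ has a bounded convex graph. Let $X$ contain its range and let $T:=\nabla f$. Assumption (H₂) and the second inequality in (6) hold.

For distinct $\lambda,\lambda'\in\Lambda$, the point $\lambda'':=\lambda'+(\lambda'-\lambda)/|\lambda'-\lambda|$ lies in $\Omega$. We have $\lambda'=(1-\varepsilon)\lambda+\varepsilon\lambda''$ with $\varepsilon\le|\lambda-\lambda'|$. Convexity of the graph gives the first inequality in (6) with $k=\operatorname{diam}X$.

For $(y,w)\in K(\lambda)$ put $e:=2f(y,w)-c|\lambda|^2$. At a point of the convex hull represented by $(Y,Z)$, we have $e=r_0\operatorname{Var}Y+c\operatorname{Var}Z$. By (23) and continuity,

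$$
d(y,\Gamma(\lambda))^2\le e\le C
$$

on $K(\lambda)$, with $C$ independent of $R$. The last coordinate of the point of $\widehat\Gamma(\lambda)$ over $x\in\Gamma(\lambda)$ differs from $w$ by at most $(e+C\|x-y\|)/(2R)$. Therefore

$$
d\big((y,w),\widehat\Gamma(\lambda)\big)^2\le(1+CR^{-2})\,e.
$$

Since $e=0$ on the closed set $\widehat\Gamma(\lambda)$, this set equals $S(\lambda)$. For large $R$, inequality (10) holds with the given $\gamma$. □

**Theorem 13.** *Let $n=1$. There are elementary problems satisfying (H₁)–(H₃) with the following properties, where $c>0$ and the inequalities hold for all distinct $t,t'\in[0,1]$.*

*(a) Given $0<r<1$ and $s(r)<b<1$: the space $E$ is finite dimensional, $m/\gamma\le r$, the solution is unique, and*

$$
\|x(t)-x(t')\|\ge c|t-t'|^b.
$$

*(b) Given $0<r<1$ and $\beta(r)<b<1$: the space is $\ell_2$, $m/\gamma\le r$, and*

$$
H(S(t),S(t'))\ge c|t-t'|^b.
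$$

*(c) The space is $\ell_2$, $m=0$, the solution is unique, and*

$$
\|x(t)-x(t')\|\ge c|t-t'|\sqrt{\log(1/|t-t'|)}.
$$

*There is also such a problem in $\mathbb R^2$, with $m=0$, whose unique solution is nowhere differentiable on $(0,1)$.*

*Proof.* By Lemma 12, it suffices to find $\Gamma$ with the required behavior which satisfies (23) with $r_0<r$, or with $r_0=0$ in case (c).

(a) Let $\Gamma(t):=\{u(t)\}$, with $u$ from Lemma 4. By (4), condition (23) holds with

$$
r_0=\frac{4^{1-b}}{1-\eta}-1.
$$

Since $b>s(r)$, this is less than $r$ for small $\eta$. The lower bound follows from (3).

(b) Take $a$ from Lemma 5 and $\eta\in(0,1)$ with $r_0:=a^2+4\eta^2<r$. Let $(t_i)$ be dense in $[0,1]$, and define

$$
\Gamma(t):=\big\{(x,y)\in\ell_2\times\ell_2:\ \|y\|\le1,\ \ y_i\ge0,\ \ \eta y_i|t-t_i|^b\le x_i\le2\eta y_i\ \ \forall i\big\}.
$$

Let $(U,Y)\in\Gamma(Z)$ be random, and put $t:=\mathbb EZ$ and $y:=\mathbb EY$. Since $|Z-t_i|^b\le2$,

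$$
\eta y_i|Z-t_i|^b\le U_i+2\eta|Y_i-y_i|.
$$

Take the $L^{1/b}$ norm. Using (5), $1/b<2$, and $|t-t_i|\le\mathbb E|Z-t_i|$, we get

$$
\eta y_i|t-t_i|^b\le\mathbb EU_i+a\sqrt{\operatorname{Var}U_i}+2\eta\sqrt{\operatorname{Var}Y_i}.
$$

Put $x_i:=\max\{\mathbb EU_i,\ \eta y_i|t-t_i|^b\}$. Then $(x,y)\in\Gamma(t)$, and the Cauchy–Schwarz inequality gives

$$
\|x-\mathbb EU\|^2\le r_0(\operatorname{Var}U+\operatorname{Var}Y).
$$

Thus (23) holds.

Now let $t,t'\in[0,1]$. The linear functional $x_i-\eta|t'-t_i|^by_i$ has norm at most $2$ and is nonnegative on $\Gamma(t')$. At the point $(\eta|t-t_i|^be_i,e_i)\in\Gamma(t)$ it equals $\eta(|t-t_i|^b-|t'-t_i|^b)$. Letting $t_i\to t$ gives $H(\Gamma(t),\Gamma(t'))\ge\frac\eta2|t-t'|^b$.

(c) Put

$$
u(t):=\big(2^{-j}e^{i2^jt}\big)_{j\ge0},\qquad W(t):=\sum_{j\ge0}2^{-j}\cos(2^jt),
$$

where complex $\ell_2$ is regarded as a real space. If $Z$ has mean $t$ and variance $\nu^2$, Taylor's formula gives $|\mathbb Ee^{i2^jZ}-e^{i2^jt}|\le\min\{2,4^j\nu^2/2\}$. Moreover,

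$$
\sum_{j\ge0}2^{-j}\min\{2,4^j\nu^2/2\}\le5\nu.
$$

Hence both $\{u(\cdot)\}$ and $\{W(\cdot)\}$ satisfy (23) with $r_0=0$ and $c=25$. For $h=|t-t'|\le1$, the coordinates with $2^jh\le1$ give $\|u(t)-u(t')\|^2\ge\frac14h^2\log_2(1/h)$. By Hardy's theorem [17], $W$ has no finite derivative at any point. □

For $r>1$, the classical estimate in (11) has a converse.

**Theorem 14.** *Let $r>1$ and let $F$ be a separable Hilbert space. Suppose that $\Gamma_0:[0,1]^n\rightrightarrows F$ has nonempty closed values and bounded range, and that*

$$
H(\Gamma_0(\lambda),\Gamma_0(\lambda'))\le c_0|\lambda-\lambda'|^{1/2}.
$$

*Then there is an elementary problem in $F\times\mathbb R^N$, for some finite $N$, which satisfies (H₁)–(H₃) with $m/\gamma\le r$. The projection onto $F$ maps its set of minimizers $S(\lambda)$ bijectively onto $\Gamma_0(\lambda)$ for every $\lambda$.*

*Proof.* Extend $\Gamma_0$ to $\Omega$ by composing it with the metric projection onto the cube. Fix $r_0\in(1,r)$ and $\eta\in(0,1)$ with

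$$
\eta':=\tfrac12(1+r_0)(1-\eta)-1>0.
$$

Take $u$ from Lemma 4 with $b=1/2$. For $A>0$ define

$$
\Gamma(\lambda):=\Gamma_0(\lambda)\times\{(Au(\lambda^1),\dots,Au(\lambda^n))\},
$$

where superscripts denote coordinates.

Let $Y\in\Gamma_0(Z)$ and $\lambda:=\mathbb EZ$. Pointwise, $d(\mathbb EY,\Gamma_0(\lambda))\le\|Y-\mathbb EY\|+c_0|Z-\lambda|^{1/2}$. Squaring and taking expectations gives

$$
d(\mathbb EY,\Gamma_0(\lambda))^2\le r_0\operatorname{Var}Y+C_0\,\mathbb E|Z-\lambda|,
$$

where $C_0$ depends only on $c_0$ and $r_0$. On the other hand, (4) gives

$$
\|\mathbb Eu(Z^i)-u(\lambda^i)\|^2\le r_0\operatorname{Var}u(Z^i)-\eta'\,\mathbb E|Z^i-\lambda^i|.
$$

If $A^2\eta'\ge C_0$, adding these inequalities with weights $1$ and $A^2$ shows that $\Gamma$ satisfies (23). Lemma 12 completes the proof. □

The last example shows that the selections in Theorem 11 may cease to exist above the threshold. The rotating arc is a classical device; compare [18, 19].

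*Example 15.* Let $F=\mathbb C$, let $\Gamma_0(0)$ be the unit circle, and put

$$
\Gamma_0(t):=\{e^{i\vartheta}:|\vartheta-\log t|\le\pi-t\},\qquad0<t\le1.
$$

Let $0\le t<t'\le1$ and $h=t'-t$. If $t'\le2\sqrt h$, then $H(\Gamma_0(t),\Gamma_0(t'))\le t'\le2\sqrt h$. Otherwise $t\ge\sqrt h$, and this distance is at most $\log(t'/t)+h\le2\sqrt h$. Thus Theorem 14 applies.

A continuous selection of $\Gamma_0$ would have a continuous argument $\vartheta$ on $[0,1]$. The continuous function $\vartheta(t)-\log t$ would avoid $\pi+2\pi\mathbb Z$ on $(0,1]$ and yet tend to infinity as $t\to0$, which is impossible. Hence, for every $r>1$, there is a finite-dimensional elementary problem with one parameter, satisfying (H₁)–(H₃) with $m/\gamma\le r$, whose minimizers admit no continuous selection.

*Remark 16.* Assumption (H₂) persists when $m$ is increased. Letting $r\uparrow1$ in Theorem 13(a) therefore shows that no exponent above $1/2$ can be guaranteed at $r=1$. We have not determined whether continuous selections always exist at $r=1$, or whether Theorem 10(a) holds without a potential. The optimality in Theorem 13(a) and (b) is not asserted in a fixed finite dimension or for finitely many smooth constraints.

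## References

[1] S. Dafermos, "Sensitivity analysis in variational inequalities," *Mathematics of Operations Research*, vol. 13, pp. 421–434, 1988.

[2] N. D. Yen, "Hölder continuity of solutions to a parametric variational inequality," *Applied Mathematics and Optimization*, vol. 31, pp. 245–255, 1995.

[3] S. M. Robinson, "Generalized equations and their solutions, part II: applications to nonlinear programming," *Mathematical Programming Study*, no. 19, pp. 200–221, 1982.

[4] B. S. Mordukhovich and T. T. A. Nghia, "Local strong maximal monotonicity and full stability for parametric variational systems," arXiv:1409.2018, 2014.

[5] M. Ait Mansour and D. Aussel, "Quasimonotone variational inequalities and quasiconvex programming: quantitative stability," *Pacific Journal of Optimization*, vol. 2, pp. 611–626, 2006.

[6] L.-n. Wang and X.-b. Li, "Hölder continuity of a parametric generalized variational inequality," *Abstract and Applied Analysis*, vol. 2014, Article ID 613716, 2014.

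[7] H. Attouch and R. J.-B. Wets, "Quantitative stability of variational systems. II. A framework for nonlinear conditioning," *SIAM Journal on Optimization*, vol. 3, pp. 359–381, 1993.

[8] D. Klatte, "On quantitative stability for non-isolated minima," *Control and Cybernetics*, vol. 23, pp. 183–200, 1994.

[9] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[10] J. Ross and D. Witt Nyström, "Differentiability of the argmin function and a minimum principle for semiconcave subsolutions," arXiv:1808.04402, 2018.

[11] E. Michael, "Paraconvex sets," *Mathematica Scandinavica*, vol. 7, pp. 372–376, 1959.

[12] D. C. Cox and J. H. B. Kemperman, "Sharp bounds on the absolute moments of a sum of two i.i.d. random variables," *Annals of Probability*, vol. 11, pp. 765–771, 1983.

[13] J.-P. Kahane, "Hélices et quasi-hélices," in *Mathematical Analysis and Applications, Part B*, pp. 417–433, Academic Press, New York, 1981.

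[14] M. Talagrand, "Approximating a helix in finitely many dimensions," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 28, pp. 355–363, 1992.

[15] F.-Y. Liao, L. Ding, and Y. Zheng, "Error bounds, PL condition, and quadratic growth for weakly convex functions, and linear convergences of proximal point methods," in *Proceedings of the 6th Learning for Dynamics and Control Conference*, 2024.

[16] P. Friz and N. Victoir, "A variation embedding theorem and applications," *Journal of Functional Analysis*, vol. 239, pp. 631–637, 2006.

[17] G. H. Hardy, "Weierstrass's non-differentiable function," *Transactions of the American Mathematical Society*, vol. 17, pp. 301–325, 1916.

[18] H. Hermes, "On continuous and measurable selections and the existence of solutions of generalized differential equations," *Proceedings of the American Mathematical Society*, vol. 29, pp. 535–542, 1971.

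[19] V. V. Chistyakov and O. E. Galkin, "On maps of bounded $p$-variation with $p>1$," *Positivity*, vol. 2, pp. 19–45, 1998.
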